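# Differential Privacy and Byzantine Resilience Beyond Noise Injection: How Large Must the Batches Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers protect their gradients by noise injection, the standard certificate of $(\alpha,f)$-Byzantine resilience requires batches of size $\Omega(\sqrt d)$, where $d$ is the number of model parameters. We ask what batch size is needed when the privacy mechanism and the aggregation rule can *both* be chosen freely. With $n\le d$ workers, a constant fraction of them Byzantine, and no shared randomness, the answer is $(d/n)^{1/4}/\epsilon$ up to logarithmic factors. The best previous guarantee we know of is of order $(d/n)^{1/2}/\epsilon$. Our lower bound holds for every differentially private local randomizer and every aggregation rule. Our matching scheme tolerates any Byzantine minority. It necessarily gives up on estimating the gradient: we show that keeping the bias small requires order $(d/n)^{1/2}/\epsilon$ samples, whatever the mechanism.

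## 1 Introduction

In distributed stochastic gradient descent (SGD), a server repeatedly collects gradient information from $n$ workers and combines it into an update of a model with $d$ parameters. Neither side can always trust the other.

**Byzantine Gradients.** Up to $f$ workers may send arbitrary messages. The server therefore applies a gradient aggregation rule (GAR). The classical requirement, $(\alpha,f)$-Byzantine resilience [3], is that the expected update be a descent direction and that its moments be bounded.

**Data Privacy.** To protect its data from the server, each honest worker passes its batch of $b$ samples through an $(\epsilon,\delta)$-differentially private (DP) local randomizer. The usual choice adds Gaussian noise to the batch gradient.

**Problem Statement.** Guerraoui, Gupta, Pinot, Rouault and Stephan [1] showed that this choice conflicts with the variance-to-norm (VN) ratio condition, the usual sufficient condition for resilience. For seven well-known GARs and a fixed ratio $f/n$, the condition forces $b\in\Omega(\sqrt d)$. The later spectral rule SMEA [4], applied to one step, lowers the requirement to $\tilde O(\sqrt{d/n}/\epsilon)$, with the same exponent of $d$.

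However, the model of [1] lets each worker design its own randomizer, and resilience constrains only one inner product of the expected update. So is $\sqrt d$ the price of privacy, or only of the techniques used so far? We determine the smallest batch size at which *some* private scheme is resilient.

**Contributions.** We first show that no choice of mechanism removes the polynomial dependence on $d$.

**Theorem (Informal).** *For $f\ge2$, every private and $(\alpha,f)$-Byzantine resilient scheme has $b\in\tilde\Omega\big((f^3d)^{1/4}/(n\epsilon)\big)$.*

We then give a scheme that attains this bound when $f/n$ is constant.

**Theorem (Informal).** *For any fixed $f/n<1/2$, there is a private and $(0,f)$-Byzantine resilient scheme with $b\in\tilde O\big((d/n)^{1/4}/\epsilon\big)$.*

The optimal GAR takes time exponential in $n$, as do MDA and SMEA. A variant that uses only coordinate-wise medians needs $b\in\tilde O(d^{1/4}/\epsilon)$, with messages of $O(\sqrt d)$ numbers.

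**Table 1.** Batch sizes for constant $f/n$, without logarithmic factors.

| Randomizer and GAR | Requirement | $b\epsilon$ |
|---|---|---|
| Gaussian, MDA | VN ratio condition | $\sqrt d$ necessary [1] |
| Gaussian, SMEA | small bias, hence resilience | $\sqrt{d/n}$ sufficient [4] |
| arbitrary | small bias | $\sqrt{d/n}$ necessary (Proposition 1) |
| arbitrary | resilience | $(d/n)^{1/4}$ necessary and sufficient (Theorems 1, 2) |

## 2 Background

### 2.1 The Distributed SGD Model

We consider one step of SGD on a cost function $Q$ at a parameter $w$. Per-sample gradients are bounded in Euclidean norm, and we normalize the bound to $G_{max}=1$. Each honest worker thus holds $b$ independent vectors $x^1,\dots,x^b$ from a distribution $D$ on the unit ball of $\mathbb R^d$, with mean $\mu=\nabla Q(w)$. Every such $D$ occurs, for instance with the loss $\langle w,x\rangle$.

A *scheme* consists of randomizers $\mathcal M_1,\dots,\mathcal M_n$ and a measurable GAR $F$. Worker $i$ applies $\mathcal M_i$ to its batch and sends the result $Z_i$, which may lie in any standard Borel space. The server outputs $R=F(Z_1,\dots,Z_n)\in\mathbb R^d$. Different workers have independent batches and independent coins.

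### 2.2 Byzantine SGD

An *attack* selects at most $f$ workers before the step, possibly at random. It then chooses their messages knowing $D$ and all honest messages.

**Definition 1.** Let $\alpha\in[0,\pi/2)$ and $\rho\in(0,1]$. A scheme is *$(\alpha,f)$-Byzantine resilient above $\rho$, with moment bound $K$,* if for every $D$ with $\|\mu\|\ge\rho$ and every attack,
$$\langle \mathbb E R,\mu\rangle\ge(1-\sin\alpha)\|\mu\|^2\qquad\text{and}\qquad \mathbb E\|R\|^2\le K^2 .$$

As in [2], the threshold $\rho$ exempts nearly stationary points. The original definition also bounds third and fourth moments. Our lower bound does not need them, and our schemes have a bounded output, so they control all moments.

### 2.3 Differential Privacy

Let $\epsilon,\delta\in(0,1)$. A scheme is $(\epsilon,\delta)$-DP if
$$P[\mathcal M_i(\xi)\in O]\le e^\epsilon P[\mathcal M_i(\xi')\in O]+\delta$$
for all $i$, all events $O$, and all batches $\xi,\xi'$ differing in one sample. We use three standard facts [5, 6].

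- Gaussian noise of standard deviation at least $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes a statistic of $\ell_2$-sensitivity $\Delta$ satisfy $(\epsilon,\delta)$-DP.
- Sampling proportionally to weights whose logarithms have sensitivity $\epsilon/2$ is $(\epsilon,0)$-DP.
- Budgets add under adaptive composition.

## 3 Incompatibility of Byzantine Resilience and DP (Arbitrary Randomizers)

Throughout, $c$ denotes a positive absolute constant.

**Theorem 1.** *Let $2\le f<n$, $d\ge f$ and $\rho\le1/12$. Consider an $(\epsilon,\delta)$-DP scheme that is $(\alpha,f)$-Byzantine resilient above $\rho$ with moment bound $K$. Put $\Gamma=K/((1-\sin\alpha)\rho^2)$ and suppose that $\delta\le\rho\epsilon^2/(64nd\Gamma^2)$. Then*
$$b\ \ge\ \frac{c\,(f^3d)^{1/4}}{\rho\, n\,\epsilon\,\sqrt{\ln(e\Gamma)}}.$$

**Sketch of proof.** Move a probability mass $\eta\approx f/(nb\epsilon)$ of $D$ to a unit vector $v$. Privacy makes the effect on the messages so small that half of the Byzantine workers can undo it. The expected output $\Phi$ must therefore be a descent direction for $(1-\eta)\mu+\eta v$, for all $v$ at once. This gives $\|\Phi\|\le\langle\Phi,\mu\rangle/\eta$, whatever fixed messages the other half send.

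On the other hand, the expected output has to follow $\mu$ around a sphere, so its divergence is large somewhere. Since private messages carry little information, some group of $f/2$ workers must then be able to make $\|\Phi\|$ about $\sqrt{fd}/(\rho^2nb\epsilon)$ times larger than $\langle\Phi,\mu\rangle$. Comparing the two bounds gives $(\rho nb\epsilon)^2\gtrsim f\sqrt{fd}$. The full proof is in Appendix A. ∎

The route from the VN ratio condition to resilience in [3] passes through a bound on the bias $\|\mathbb ER-\mu\|$. The second half of the argument shows that no proof of that kind can improve on the square root.

**Proposition 1.** *Let $1\le f<n$, $d\ge2$, $\rho\le1/12$ and $\delta\le\epsilon^2/(64fd)$. Suppose an $(\epsilon,\delta)$-DP scheme satisfies $\mathbb E\|R\|^2<\infty$ and $\|\mathbb ER-\mu\|\le\|\mu\|\sin\alpha$ for every $D$ with $\|\mu\|\ge\rho$ and every attack. Then $b\ge c(1-\sin\alpha)\sqrt{fd}/(\rho n\epsilon)$.*

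## 4 Learning with Byzantine Resilience and DP: A Fourth-Root Scheme

The idea is to split the coordinates into about $\sqrt d$ blocks of size $\sqrt d$. A worker reports the *norm* of its gradient on every block and its *direction* on a single block. Both reports have dimension $\sqrt d$, so about $d^{1/4}/\epsilon$ samples suffice to privatize them. Pooling the norm reports of all workers saves a further factor $n^{1/4}$.

### 4.1 The Scheme

Let $\nu=1-2f/n>0$ and $\gamma=\nu/100$. A parameter $p\in\{1,n\}$ selects the simple GAR or the optimal one. Partition the coordinates into $N=\lceil\sqrt{pd}\rceil$ blocks of size at most $q=\lceil d/N\rceil$. Write $x_B$ for the projection of $x$ on block $B$. Set
$$\tau_0=\frac{\rho}{8\sqrt N},\qquad \mathcal T=\{(1+\gamma)^{-j}:j=0,1,\dots\}\cap[\tau_0,1],\qquad A=\frac{|\mathcal T|}{\gamma\rho^2},$$
$$L=\frac A\gamma,\qquad \kappa=\frac\gamma{\sqrt A},\qquad \lambda=\gamma\min\Big\{\tau_0\sqrt p,\frac1{\sqrt A}\Big\},\qquad s=\frac{12\sqrt{2\ln(2.5/\delta)}}{b\epsilon}.$$

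**The Local Randomizer.** Let $g=\frac1b\sum_l x^l$, and let $\mathrm{clip}_r$ be the projection onto the ball of radius $r$.

1. *Profile.* Compute $t_B=\|g_B\|+\frac\kappa b\sum_l\|x^l_B\|$ for each block. Set $h=t+\mathcal N(0,s^2I_N)$.
2. *Selection.* For each block $B$ and scale $\tau\in\mathcal T$, let
$$m(B,\tau)=\frac1b\sum_l\mathrm{clip}_{L\tau}(x^l_B),\qquad \Delta(B,\tau)=\Big|\frac{\|m(B,\tau)\|}\tau-1\Big|.$$
Give $(B,\tau)$ the weight $\tau^2\exp\big(-\frac{b\epsilon}{12L}(\Delta(B,\tau)-2\gamma)_+\big)$. Give an abstention symbol $\bot$ the weight $\gamma\rho^2$. Draw one outcome proportionally to these weights.
3. *Direction.* If the outcome is $\bot$, send $(h,\bot)$. Otherwise, add $\mathcal N(0,(L\tau s)^2)$ noise to each coordinate of $m(B,\tau)$ in $B$, and call the result $y$. Send $(h,B,u)$, where $u=y/\|y\|$.

**The GAR.** A message is malformed unless it is $(h,\bot)$, or $(h,B,u)$ with $u$ a unit vector supported on $B$. The server replaces malformed messages by $(0,\bot)$. Let $n_B$ be the number of messages that name $B$. For $v\in\mathbb R^N$, let $M(v)$ be the median of $\langle v,h_1\rangle,\dots,\langle v,h_n\rangle$.

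- If $p=1$, let $\hat a$ be the positive part of the coordinate-wise median of the $h_i$. Set $\phi_B=\lambda$.
- If $p=n$, let $\hat a$ be the nonnegative vector of least norm such that
$$|M(v)-\langle v,\hat a\rangle|\le\gamma\langle v,\hat a\rangle+\gamma\lambda\sqrt n\tag{1}$$
for each of the at most $2^n$ vectors $v$ with $v_B\in\{0,\sqrt{n_B}\}$. If none exists, let $\hat a=0$. Set $\phi_B=\lambda\sqrt{n_B/n}$.

Summing over the workers that do not abstain, the server outputs
$$R=\frac2{\nu n}\sum_j\frac{u_j}{\hat a_{B_j}+\phi_{B_j}}.$$

### 4.2 Guarantees

**Theorem 2.** *Let $3\le n\le d$, $f<n/2$ and $p\in\{1,n\}$. The scheme is $(\epsilon,\delta)$-DP. There is a constant $C$, depending only on $\rho$ and $\nu$, such that the following holds whenever*
$$b\ \ge\ C\,\frac{(d/p)^{1/4}\ln^2(d/\delta)}{\epsilon}.$$
*For every $D$ with $\|\mu\|\ge\rho$ and every attack, $\langle\mathbb ER,\mu\rangle\ge1$, and surely $\|R\|\le K:=C(d/p)^{1/4}\sqrt{\ln d}$. In particular, the scheme is $(0,f)$-Byzantine resilient above $\rho$.*

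**Sketch of proof.** Let $a$ be the expected profile, so that $a_B\ge\|\mu_B\|$. If the server divided by $a_B$, any message would contribute at least $-1$ to the inner product with $\mu$. An honest worker picks $B$ roughly in proportion to $\|\mu_B\|^2$. On such a block, typically $a_B\approx\|\mu_B\|$ and $u$ is nearly parallel to $\mu_B$, so the worker contributes nearly $+1$. The total is about $n-2f$, and replacing $a$ by $\hat a$ changes it by $O(\gamma n)$. The full proof is in Appendix B. ∎

**Corollary 1.** *Fix $\alpha$, $\rho\le1/12$ and $f/n\in(0,1/2)$. Let $f\ge2$, $n\le d$, $K=d$ and $\delta=\epsilon^2/d^5$, with $d$ sufficiently large. The least batch size that admits a private and resilient scheme is $(d/n)^{1/4}/\epsilon$, up to factors polylogarithmic in $d/\epsilon$.*

This follows by combining Theorem 1 with Theorem 2 for $p=n$. Any larger polynomial $K$ works as well, with a correspondingly smaller $\delta$.

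**Remark 1.** Up to logarithms, the bound $K$ in Theorem 2 is the norm of the noise in the average of $p$ Gaussian-perturbed gradients at the same batch size. If $\nabla Q$ is $H$-Lipschitz, a step of size $1/(HK^2)$ lowers $Q$ by at least $1/(2HK^2)$ in expectation while $\|\nabla Q\|\ge\rho$. SGD thus reaches $\|\nabla Q\|<\rho$ within $2HK^2(Q(w_1)-\inf Q)$ steps in expectation.

## 5 Related Work

Work following [1] mostly keeps Gaussian noise and improves the GAR, the optimizer or the analysis [2, 4, 11, 12]. In particular, Allouah et al. [4] obtain nearly tight error bounds for entire training runs by using momentum. Our results concern the per-step notion of [1] and do not improve those bounds. Zhu and Ling [10] analyze specific sign-based randomizers. We know of no earlier characterization of $(\alpha,f)$-Byzantine resilience over all randomizers.

Cheu, Smith and Ullman [7] study manipulation of locally private protocols with one sample per user. They show that corrupt users can hide a shift of order $f/(n\epsilon)$, which is the idea behind the first half of our lower bound. They also build robust protocols from public randomness, and observe that particular private-coin protocols are much less robust. Iverson et al. [8] show that accurate Gaussian mean estimators move by order $\sqrt{fd}/n$ when $f$ samples are resampled. Proposition 1 is an analogue for expected outputs and arbitrary private messages. Canonne et al. [9] obtain fourth-root thresholds for robustly *testing* whether a Gaussian mean is zero, a task that involves neither a mechanism nor an output direction.

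Several of our tools are borrowed. Lemma 3 is a form of the fingerprinting or score attack [13, 14], which Lyu and Talwar [15] combine with the divergence theorem. Sampling coordinates by magnitude appears in gradient sparsification [16], and private coordinate selection appears in [17]. Condition (1) follows the estimators of Lugosi and Mendelson [18].

## 6 Concluding Remarks

Within a single step and without shared randomness, privacy and Byzantine resilience together force batches polynomial in the model size. The exponent is $1/4$, and it becomes $1/2$ if the aggregate must also have small bias.

Our bounds match for constant $\rho$ and $f/n$. We leave open the exact dependence on $\rho$, the regime $f=o(n)$, a lower bound for $f=1$, and a polynomial-time GAR that saves the factor $n^{1/4}$. The lower bound does not cover schemes with memory across steps or public randomness. Finally, our constants are not optimized, and we make no claim about performance at present model sizes.

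## Appendix A: Proofs of Theorem 1 and Proposition 1

For Theorem 1, put
$$k=\lfloor f/2\rfloor\ge f/3,\qquad a_0=(1-\sin\alpha)\rho^2,\qquad \eta=\min\Big\{\rho,\frac k{16nb\epsilon}\Big\}.$$
Definition 1 implies $\Gamma=K/a_0\ge1$. We may assume $b\le d/(\rho\epsilon)$, as the claim is otherwise immediate. Then $nb\delta\le1/(64\Gamma^2)$.

### A.1 Hiding a Change of the Gradient

**Lemma 1.** *Consider $r$ workers with honest message laws $P_1,\dots,P_r$. Suppose $|\chi_i|\le1/(2r)$ and $\int\chi_i\,dP_i=0$. An attack that corrupts one of these workers can give their messages the joint law $\bigotimes_i(1+\chi_i)P_i$.*

*Proof.* Corrupt a uniformly random worker $j$. Draw its message from the density
$$1+r\chi_j(z_j)\prod_{i<j}(1+\chi_i(z_i))$$
with respect to $P_j$. This integrates to one, and it is nonnegative because the product is at most $e^{1/2}<2$. Its average over $j$ telescopes to $\prod_i(1+\chi_i(z_i))$. ∎

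**Lemma 2.** *Assume the hypotheses of Theorem 1, and let $\|\mu\|\ge3\rho$. Let $\Phi$ be the expected output when a set $J$ of at most $k$ workers sends fixed messages and the others are honest. Then $\|\Phi\|\le K$ and $\eta\|\Phi\|\le\langle\Phi,\mu\rangle$.*

*Proof.* The first claim follows from the moment bound. For the second, fix a unit vector $v$. Let $D'$ return $v$ with probability $\eta$ and a sample of $D$ otherwise. Its mean $\mu'=(1-\eta)\mu+\eta v$ satisfies $\rho\le\|\mu'\|\le1$. Let $P_i,P_i'$ be the laws of $Z_i$ under $D,D'$, and put $\omega=\eta b\epsilon\le k/(16n)$.

A batch from $D'$ arises from a batch from $D$ by replacing $X\sim\mathrm{Bin}(b,\eta)$ entries, chosen independently of that batch. We have $\mathbb Ee^{X\epsilon}\le e^{2\omega}$ and $\mathbb Ee^{-X\epsilon}\ge1-\omega$. Applying the DP inequality $X$ times and averaging gives
$$(1-\omega)P_i(O)-b\delta\le P_i'(O)\le e^{2\omega}(P_i(O)+b\delta).$$
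Hence $|P_i(O)-P_i'(O)|\le2\omega P_i'(O)+2b\delta$ for every event $O$.

Take densities $\pi,\pi'$ of $P_i,P_i'$ with respect to a common measure. Let $\chi_i^0$ be $\pi/\pi'-1$ clipped to $[-2\omega,2\omega]$, with value $0$ where $\pi'=0$. Apply the last inequality to the events $\{\pi>(1+2\omega)\pi'\}$ and $\{\pi<(1-2\omega)\pi'\}$. This gives $\|P_i-(1+\chi_i^0)P_i'\|_1\le4b\delta$. The centered function $\chi_i=\chi_i^0-\int\chi_i^0dP_i'$ therefore satisfies
$$|\chi_i|\le4\omega\le\frac k{4n},\qquad \|P_i-(1+\chi_i)P_i'\|_1\le8b\delta.$$

Now attack the distribution $D'$. The workers in $J$ send their fixed messages. Split the others into at most $k$ groups of size at most $2n/k$, and apply Lemma 1 independently in each group. At most $2k\le f$ workers are corrupted, so the expected output $\tilde\Phi$ satisfies $\langle\tilde\Phi,\mu'\rangle\ge a_0$.

The joint message laws defining $\Phi$ and $\tilde\Phi$ are within $8nb\delta$ in $L^1$, and $\mathbb E\|R\|^2\le K^2$ under both. By Cauchy–Schwarz,
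$$\|\Phi-\tilde\Phi\|\le\sqrt{2K^2\cdot8nb\delta}\le a_0/2.$$
Thus $(1-\eta)\langle\Phi,\mu\rangle+\eta\langle\Phi,v\rangle>0$ for every unit $v$. Since $\Phi$ does not depend on $v$, we may take $v=-\Phi/\|\Phi\|$. ∎

### A.2 The Information in a Private Message

Let $r=12\rho\le1$. Let $D_\theta$ be the law of $\Pi(G)=G/\max\{3,\|G\|\}$, where $G\sim\mathcal N(\theta,I_d/d)$. By symmetry, its mean $\mu_\theta$ is a multiple of $\theta$.

The derivative $\partial_1\Pi_1$ lies in $[0,1/3]$ and equals $1/3$ on $\{\|G\|<3\}$. By Markov's inequality, this event has probability at least $7/9$ when $\|\theta\|\le1$. Integrating along the first axis gives
$$\mu_\theta=c_0\theta\quad\text{for }\|\theta\|=r,\qquad\text{where }c_0\in[1/4,1/3].$$
In particular, $\|\mu_\theta\|\ge3\rho$ on this sphere.

Let $G_{i1},\dots,G_{ib}$ be the Gaussian vectors underlying the batch of worker $i$. With all workers honest, define
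$$S_i=\mathbb E\Big[d\sum_l(G_{il}-\theta)\,\Big|\,Z_i\Big],\qquad \beta=b\epsilon\sqrt d,\qquad\zeta=4bd\sqrt\delta.$$
The $S_i$ are independent and centered.

**Lemma 3.** $\mathbb E(\|S_i\|-\beta)_+\le\zeta$.

*Proof.* Let $u(Z_i)=S_i/\|S_i\|$ if $\|S_i\|>\beta$, and $u(Z_i)=0$ otherwise. Fix $l$, and let $Z_i'$ be the message computed after resampling $G_{il}$. Put
$$W=\langle u(Z_i),G_{il}-\theta\rangle,\qquad W'=\langle u(Z_i'),G_{il}-\theta\rangle.$$
Their laws satisfy the DP inequality in both directions, and both have second moment at most $1$. Integrate their tails, using DP up to $\delta^{-1/2}$ and Chebyshev's inequality beyond. This gives
$$\mathbb EW_+\le e^\epsilon\,\mathbb EW'_++2\sqrt\delta,\qquad \mathbb EW'_-\le e^\epsilon\,\mathbb EW_-+2\sqrt\delta.$$
By independence, $\mathbb EW'_\pm=P[\|S_i\|>\beta]/\sqrt{2\pi d}$. Since $e^\epsilon-e^{-\epsilon}\le\sqrt{2\pi}\,\epsilon$, we obtain
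$$\mathbb EW\le\epsilon P[\|S_i\|>\beta]/\sqrt d+4\sqrt\delta.$$
Multiplying by $d$ and summing over $l$ gives $\mathbb E\langle u(Z_i),S_i\rangle\le\beta P[\|S_i\|>\beta]+\zeta$, which is the claim. ∎

Still with all workers honest, let
$$\Psi(\theta)=\mathbb ER,\qquad \Phi_J=\mathbb E[R\mid (Z_i)_{i\in J}],\qquad S_J=\sum_{i\in J}S_i.$$
By independence, each value of $\Phi_J$ is the expected output when $J$ sends the corresponding fixed messages.

**Lemma 4.** *Suppose $\mathbb E\|R\|^2<\infty$ whenever $\|\theta\|=r$. For every partition of the workers into groups $J$, some $\theta$ with $\|\theta\|=r$ satisfies*
$$\frac{d-1}{r^2}\langle\Psi(\theta),\theta\rangle\le\sum_J\mathbb E\big[\|\Phi_J\|\,\|S_J\|\big].\tag{2}$$

*Proof.* The Gaussian likelihood ratio is a smooth function of $\theta$ with values in $L^2$. Hence $\Psi$ is smooth, with Jacobian
$$\mathbb E\Big[R\;d\sum_{i,l}(G_{il}-\theta)^\top\Big]=\sum_J\mathbb E[\Phi_JS_J^\top].$$
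For the equality, condition first on the data and messages of $J$, and then on its messages alone.

The trace of this Jacobian on the tangent space of the sphere is at most the right side of (2). By the divergence theorem on the sphere, that trace has the same spherical average as the left side. ∎

To bound $S_J$, let $S_i^0$ be the projection of $S_i$ onto the ball of radius $\beta$. Lemma 3 gives $\mathbb E\|S_i-S_i^0\|\le\zeta$, and so $\|\mathbb ES_i^0\|\le\zeta$. Therefore $V_J=\|\sum_{i\in J}(S_i^0-\mathbb ES_i^0)\|$ satisfies
$$\mathbb EV_J\le\beta\sqrt{|J|},\qquad \mathbb E\big|\|S_J\|-V_J\big|\le2|J|\zeta.\tag{3}$$

### A.3 Proof of Theorem 1

Apply Lemma 4 with at most $2n/k$ groups of size at most $k$. Put $\Lambda=\ln(e\Gamma)\ge1$.

McDiarmid's inequality gives $P[V_J>\beta\sqrt k(1+x)]\le e^{-x^2/2}$. The hypothesis on $\delta$ gives $2k\zeta\le\beta\sqrt k/\Gamma$. Together with (3), these imply
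$$\mathbb E\big(\|S_J\|-3\beta\sqrt{k\Lambda}\big)_+\le\beta\sqrt k\,e^{-\Lambda}+2k\zeta\le2\beta\sqrt k/\Gamma.$$

Let $a=\langle\Psi(\theta),\mu_\theta\rangle$, so that $a\ge a_0$. Lemma 2 gives $\|\Phi_J\|\le K$ and $\mathbb E\|\Phi_J\|\le a/\eta$. Hence
$$\mathbb E\big[\|\Phi_J\|\|S_J\|\big]\le3\beta\sqrt{k\Lambda}\,\frac a\eta+2\beta\sqrt k\,a_0\le5\beta\sqrt{k\Lambda}\,\frac a\eta.$$
The left side of (2) is at least $3(d-1)a/r^2\ge da/r^2$. Dividing by $a$ yields
$$\eta\sqrt{kd}\le1440\,\rho^2nb\epsilon\sqrt\Lambda.$$

If $\eta=k/(16nb\epsilon)$, this gives $(\rho nb\epsilon)^2\ge c\sqrt{k^3d/\Lambda}$. If $\eta=\rho$, it gives $\rho nb\epsilon\ge c\sqrt{kd/\Lambda}$. Since $d\ge k\ge f/3$, each case implies the theorem. ∎

### A.4 Proof of Proposition 1

Apply Lemma 4 with at most $2n/f$ groups of size at most $f$. The bias assumption gives $\|\Phi_J\|\le2\|\mu_\theta\|\le r$ and $\langle\Psi(\theta),\theta\rangle\ge(1-\sin\alpha)r^2/4$. By (3) and the hypothesis on $\delta$, we have $\mathbb E\|S_J\|\le2\beta\sqrt f$. So (2) yields
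$$(d-1)(1-\sin\alpha)/4\le4nrb\epsilon\sqrt{d/f},$$
which rearranges to the claim. ∎

## Appendix B: Detailed Proof of Theorem 2

The notation is that of Section 4. Symbols introduced in Appendix A are no longer in use.

**Privacy.** The profile $t$ has sensitivity at most $(2+2\kappa)/b\le4/b$. For a given pair $(B,\tau)$, the vector $m(B,\tau)$ has sensitivity at most $2L\tau/b$. Steps 1 and 3 are thus each $(\epsilon/3,\delta/2)$-DP. The log-weights in Step 2 have sensitivity at most $\epsilon/6$, so that step is $(\epsilon/3,0)$-DP.

**Parameters.** Put $\Lambda=\ln4+\frac2\nu\ln\frac{4(N+1)}{\gamma\lambda}$. For fixed $\rho$ and $\nu$,
$$A,L,\Lambda\in O(\ln d),\quad \kappa^{-1}\in O(\sqrt{\ln d}),\quad \sqrt q\in O((d/p)^{1/4}),\quad \lambda^{-1}\in O((d/p)^{1/4}\sqrt{\ln d}).$$
For $C$ large enough, the hypothesis on $b$ therefore ensures
$$b\ge\frac A{\gamma^2},\qquad Ls\sqrt q\le\gamma,\qquad LNA\,e^{-\gamma b\epsilon/(12L)}\le\gamma,\qquad \frac{11\Lambda}{\gamma\kappa b}+s\sqrt{2\Lambda}\le\gamma\lambda.\tag{4}$$

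**Boundedness.** Distinct blocks are orthogonal. For both values of $p$, it follows that
$$\Big\|\sum_j\frac{u_j}{\hat a_{B_j}+\phi_{B_j}}\Big\|^2\le\sum_{B:\,n_B>0}\frac{n_B^2}{\phi_B^2}\le\frac{n^2}{\lambda^2}.\tag{5}$$
Thus $\|R\|\le2/(\nu\lambda)\le K$.

**Ideal Contributions.** Condition on the set of corrupted workers, and let $\mathcal H$ be its complement. Let $a=\mathbb Et$. Jensen's inequality gives $a_B\ge\|\mu_B\|$. Define
$$Y_j=\frac{\langle u_j,\mu\rangle}{a_{B_j}+\phi_{B_j}},$$
with $Y_j=0$ if worker $j$ abstains. Then $|Y_j|\le1$ for *every* worker. Below, all expressions involving a selected pair $(B,\tau)$ are zero upon abstention.

**Lemma 5.** $\mathbb E\sum_jY_j\ge(\nu-39\gamma)n$.

*Proof.* Consider an honest worker. Given its batch, it selects $(B,\tau)$ with probability at most $\tau^2/(\gamma\rho^2)$. So for any $e\in\mathbb R^N$ determined by the batch,
$$\mathbb E[e_B^2/\tau^2\mid\text{batch}]\le A\|e\|^2.\tag{6}$$
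Let $\sigma_B=\frac1b\sum_l\|x^l_B\|^2$, so that $\sum_B\sigma_B\le1$. The inequality $(z-r)_+\le z^2/(4r)$ gives
$$\|m(B,\tau)-g_B\|\le\sigma_B/(4L\tau).\tag{7}$$

*Abstention is rare.* Suppose $\|g\|\ge\rho/2$. Call $B$ good if $\|g_B\|\ge2\tau_0$ and $\sigma_B\le A\|g_B\|^2$. The other blocks contribute at most $4N\tau_0^2+1/A\le\rho^2/8$ to $\|g\|^2$.

For a good block, take $\tau\in\mathcal T$ with $\tau\le\|g_B\|\le(1+\gamma)\tau$. By (7), $\Delta(B,\tau)\le2\gamma$, so this pair has weight $\tau^2\ge\|g_B\|^2/2$. The total weight is thus at least $\rho^2/16$, and $\bot$ has conditional probability at most $16\gamma$. Also $P[\|g\|<\rho/2]\le4/(b\rho^2)\le\gamma$. Hence $P[\bot]\le17\gamma$.

*The selected direction is accurate.* For the selected pair, write $m=m(B,\tau)$ and
$$X=\Delta(B,\tau)+\frac{\|m-g_B\|}\tau+\frac{\|g_B-\mu_B\|}\tau+\frac{2\|y-m\|}\tau+\frac{a_B-\|\mu_B\|}\tau.$$
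We bound the expectations of the five terms using (4).

1. We have $\Delta\le L$ and $P[\Delta>3\gamma]\le NAe^{-\gamma b\epsilon/(12L)}$. So the first is at most $4\gamma$.
2. By (6) and (7), the second is at most $A/(4L)\le\gamma$.
3. By (6) and $\mathbb E\|g-\mu\|^2\le1/b$, the third is at most $\sqrt{A/b}\le\gamma$.
4. The fourth is at most $2Ls\sqrt q\le2\gamma$.
5. Since $a_B-\|\mu_B\|\le\mathbb E\|g_B-\mu_B\|+\kappa\mathbb E\|x_B\|$, these numbers form a vector of norm at most $b^{-1/2}+\kappa\le2\gamma/\sqrt A$. By (6), the fifth is at most $2\gamma$.

Thus $\mathbb EX\le10\gamma$. The triangle inequality gives
$$\langle u,\mu\rangle\ge\|y\|-\|y-\mu_B\|\ge(1-X)\tau,\qquad a_B\le(1+X)\tau.$$
Consequently, every honest worker satisfies
$$Y_j\ge1-\mathbf 1\{j\text{ abstains}\}-2X_j-\phi_{B_j}/\tau_j.\tag{8}$$
For $X_j\le1$, this follows from $1/(1+z)\ge1-z$. For $X_j>1$, it follows from $Y_j\ge-1$.

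*The terms $\phi_B$ cost little.* If $p=1$, then $\sum_{j\in\mathcal H}\phi_{B_j}/\tau_j\le n\lambda/\tau_0\le\gamma n$.

If $p=n$, this sum equals $\langle\phi,U\rangle$, where $U=\sum_{j\in\mathcal H}\mathbf e_{B_j}/\tau_j$ and $\mathbf e_B$ is a standard basis vector of $\mathbb R^N$. Under any attack, $\|\phi\|\le\lambda$. The summands of $U$ are independent and have norm at most $1/\tau_0$. By (6), applied to fixed unit vectors, their means have norm at most $\sqrt A$. Hence
$$\mathbb E\langle\phi,U\rangle\le\lambda\big(\sqrt n/\tau_0+n\sqrt A\big)\le2\gamma n.$$

Now sum (8) over $\mathcal H$, and use $Y_j\ge-1$ for the other workers. This gives $\mathbb E\sum_jY_j\ge n-2f-(17+20+2)\gamma n$. ∎

Let $\mathcal V$ be the set of vectors $(\sqrt{k_B})_B$, where the $k_B$ are nonnegative integers with sum at most $n$. Then $|\mathcal V|\le(N+1)^n$. Let $\mathcal E$ be the event that (1) holds with $a$ in place of $\hat a$, for all $v\in\mathcal V$.

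**Lemma 6.** $P[\mathcal E^c]\le\gamma\lambda/2$.

*Proof.* Fix $v\in\mathcal V$. Put $\bar v=v/\sqrt n$ and $\psi(x)=\sum_B\bar v_B\|x_B\|$, which lies in $[0,1]$. Replacing a sample $x$ by $x'$ changes $\langle\bar v,t\rangle$ by at most $\frac2b(\psi(x)+\psi(x'))$. The Doob martingale of $\langle\bar v,t\rangle$ therefore has increments bounded by $4/b$. Its conditional variances sum to at most $16\mathbb E\psi/b\le16\langle\bar v,a\rangle/(\kappa b)$.

By Freedman's inequality [19], a martingale with increment bound $I$ and variance bound $V$ deviates by more than $\sqrt{2V\Lambda}+2I\Lambda/3$ with probability at most $2e^{-\Lambda}$. Adding the Gaussian tail bound, an honest worker satisfies
$$|\langle\bar v,h-a\rangle|\le\sqrt{\frac{32\langle\bar v,a\rangle\Lambda}{\kappa b}}+\frac{3\Lambda}b+s\sqrt{2\Lambda}\le\gamma\langle\bar v,a\rangle+\gamma\lambda$$
with probability at least $1-4e^{-\Lambda}$. The second inequality uses AM–GM and (4).

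The median can violate this bound only if at least $\nu n/2$ honest workers do. These workers are independent, so a union bound gives
$$P[\mathcal E^c]\le\big(2(N+1)(4e^{-\Lambda})^{\nu/2}\big)^n=(\gamma\lambda/2)^n\le\gamma\lambda/2.\qquad∎$$

**Lemma 7.** *On $\mathcal E$,* $\displaystyle\sum_j\frac{|a_{B_j}-\hat a_{B_j}|}{\hat a_{B_j}+\phi_{B_j}}\le7\gamma n$.

*Proof.* Let $e_B=(|a_B-\hat a_B|-\gamma(a_B+\hat a_B))_+$. We first show that $\sum_je_{B_j}/\phi_{B_j}\le4\gamma n$.

If $p=1$, the choice $v=\sqrt n\,\mathbf e_B$ gives $e_B\le\gamma\lambda$, which suffices.

If $p=n$, then $a$ is feasible for (1), so $\hat a$ is feasible too. For each test vector $v$,
$$|\langle v,a-\hat a\rangle|\le\gamma\langle v,a+\hat a\rangle+2\gamma\lambda\sqrt n.$$
Take $v_B=\sqrt{n_B}$ on the blocks with $e_B>0$ and $a_B>\hat a_B$, and zero elsewhere. Then do the same with $a_B<\hat a_B$. Adding the two inequalities gives $\sum_B\sqrt{n_B}\,e_B\le4\gamma\lambda\sqrt n$. Hence
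$$\sum_j\frac{e_{B_j}}{\phi_{B_j}}=\frac{\sqrt n}\lambda\sum_B\sqrt{n_B}\,e_B\le4\gamma n.$$

Finally, $|a_B-\hat a_B|\le(e_B+2\gamma\hat a_B)/(1-\gamma)$. The sum in the lemma is therefore at most $6\gamma n/(1-\gamma)\le7\gamma n$. ∎

**Conclusion.** By the definitions of $R$ and $Y_j$,
$$\frac{\nu n}2\langle R,\mu\rangle-\sum_jY_j=\sum_jY_j\,\frac{a_{B_j}-\hat a_{B_j}}{\hat a_{B_j}+\phi_{B_j}}.$$
On $\mathcal E$, this quantity is at least $-7\gamma n$ by Lemma 7. In all cases it is at least $-2n/\lambda$, by (5) and $|Y_j|\le1$. Lemmas 5 and 6 now give
$$\frac{\nu n}2\langle\mathbb ER,\mu\rangle\ge(\nu-39\gamma)n-7\gamma n-\gamma n\ge\frac{\nu n}2.$$
Hence $\langle\mathbb ER,\mu\rangle\ge1\ge\|\mu\|^2$. ∎
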